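# Independent $p$-Stable Hashing of Every Vector in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Locality sensitive hashing (LSH) for $\ell_p$ distance computes $m$ independent $p$-stable projections of a $d$-dimensional vector, which takes $O(md)$ time and space. Verma and Pratap reduce this cost for $p=2$ and well-spread inputs, and leave other values of $p$ open. We treat every $0<p<2$, with no assumption on the input.

We construct a matrix $\mathbf B$ such that, **for all vectors $\mathbf x$ simultaneously**, the empirical distribution of the entries of $\mathbf{Bx}$ is within $\varepsilon$ of the $p$-stable law of scale $\|\mathbf x\|_p$. For fixed $p$ and $\varepsilon$, it has $O(d)$ rows and can be applied in $O(d\log^2d)$ time. Each independent hash value then costs $O(1)$ time. A variant computes $2\le m\le\sqrt d$ hash values in $O(d\log m)$ time. A deterministic variant has $d^{1+o(1)}$ rows and running time, and extends to Euclidean distance and cosine similarity.

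The construction also gives the almost isometric Johnson–Schechtman embedding of $\ell_p^d$ into $\ell_1^{O(d)}$, for $1<p<2$, in near-linear time. It gives an explicit such embedding into $\ell_1^{d^{1+o(1)}}$.

## 1 Introduction

LSH [1] answers approximate nearest neighbor queries by storing points in hash tables in which close points tend to share a bucket. For $\ell_p$ distance, $0<p\le2$, Datar *et al.* [2] project the input on a vector of independent $p$-stable variables and round the result. The case $p=2$ is called E2LSH. Keeping only the sign of a Gaussian projection gives SRP, the LSH for cosine similarity [3]. In these families a hashcode of length $m$ costs $O(md)$ time and space.

Verma and Pratap [4] replace the Gaussian matrix by a count sketch or a higher-order count sketch, which brings the time down to $O(d)$. Their guarantees are asymptotic and assume that the input is well spread. Some such assumption is needed: under their Euclidean hash with bucket width $w$, two points that differ by $R$ in a single coordinate never collide once $\sqrt m\,R\ge w$. They list the extension to $p$-stable LSH as an open direction.

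The usual remedy for a concentrated input is a fast random rotation. This is unavailable for $p<2$, because a rotation can change the $\ell_p$ norm by a power of $d$.

Let $Z$ be the standard symmetric $p$-stable variable, so that $\mathrm E e^{i\xi Z}=e^{-|\xi|^p}$. We call a random vector $\mathbf r\in\mathbb R^d$ **$(p,\varepsilon)$-stable** if

$$\sup_{t\in\mathbb R}\Big|\Pr\big[\langle\mathbf r,\mathbf x\rangle\le t\|\mathbf x\|_p\big]-\Pr[Z\le t]\Big|\le\varepsilon\qquad\text{for every }\mathbf x\ne0.\tag{1}$$

A fixed matrix is $(p,\varepsilon)$-stable if its uniformly random row is. Once $\mathbf{Bx}$ is known for such a matrix, reading entries at random gives any number of exactly independent, nearly stable projections.

Our idea is to keep the intermediate layers of the fast Walsh–Hadamard transform. An entry of such a layer is a signed sum over a block of coordinates. A stable projection consists of jumps of all sizes, and we produce the jumps of each size from blocks of a matching length. At any one size, few coordinates are large, and the blocks isolate them. The other coordinates are controlled by the orthogonality of the signs, and their total effect is small because $p<2$.

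Our contributions are as follows, for fixed $0<p<2$ and $\varepsilon$.

- **A fast stable transform** (Theorem 15). There is a $(p,\varepsilon)$-stable matrix with $O(d)$ rows and multiplication time $O(d\log^2d)$.
- **Short hashcodes** (Theorem 13). Any $2\le m\le\sqrt d$ independent $(p,\varepsilon)$-stable projections can be computed in $O(d\log m)$ time.
- **An explicit transform** (Theorems 16 and 19). There is a deterministic $(p,\varepsilon)$-stable matrix with $d^{1+o(1)}$ rows and multiplication time. This also holds for $p=2$. One hash function then needs only $(1+o(1))\log_2d$ bits.
- **Embeddings** (Theorem 21). We obtain fast and explicit forms of the Johnson–Schechtman theorem.

*We improve the cost of evaluating and storing the hash functions. The collision probability of each hash value is that of the classical family, up to $O(\varepsilon)$* (Theorems 17 and 20).

## 2 Related work

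**LSH for Euclidean distance and cosine similarity:** Fast Johnson–Lindenstrauss transforms [5, 6] were applied to LSH by Dasgupta *et al.* [7]. Fastfood [8] and the recent work of Mahabadi, Silwal and Wagner [9] compute kernel features in near-linear time. The result closest to ours is due to Cherapanamjeri and Nelson [10]. They prove uniform Gaussian behavior for stacked Hadamard matrices with Gaussian diagonal scalings, which gives a fast random matrix satisfying (1) for $p=2$. Their argument rests on Gaussian concentration.

**LSH and sketches for $\ell_p$ distance:** Stable sketches go back to Indyk [11]. Very sparse stable projections [12] require assumptions on the data. The fast Cauchy transform [13] embeds a fixed subspace with distortion polynomial in its dimension. Kane *et al.* [14] estimate the norm of a fixed vector with fast updates, by treating its heavy coordinates separately. Bounded independence preserves stable projections [15], which leads to explicit matrices with polynomially many rows. For $p<2$, we know of no earlier matrix satisfying (1) with near-linear multiplication time.

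**Embeddings:** Johnson and Schechtman [16] proved that $\ell_p^d$, $1<p<2$, embeds almost isometrically into $\ell_1^{O(d)}$. Their matrix is random and dense. Indyk [17] gave an explicit and fast embedding of $\ell_2^d$ into $\ell_1^{d^{1+o(1)}}$. We know of no earlier counterpart for $1<p<2$.

**Techniques we build on:** Our rows discretize the LePage series for stable laws [18], which Pisier [19] used for embeddings. Isolating large coordinates with expanders is standard in sparse recovery [20]. Krahmer and Ward [21] combine it with Gaussian entries, and [17] combines extractors with orthogonal transforms. Precision sampling [22] also uses pairwise independence and a second-moment bound on small coordinates. Our derandomization uses the generator of Impagliazzo, Nisan and Wigderson [23].

*Table 1. Cost of $m$ hash values, for fixed $p$ and $\varepsilon$. Space is the stored description, in words unless stated, and excludes working memory. $N$ is the tensor order in [4].*

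| Family | Range | Time | Space | Guarantee |
|---|---|---|---|---|
| Dense [2] | $0<p\le2$ | $O(md)$ | $O(md)$ | all inputs, exact |
| Count sketches [4] | $p=2$ | $O(d)$ | $O(d)$ or $O(Nd^{1/N})$ | asymptotic, restricted inputs |
| From [10] | $p=2$ | $O(d\log d+m)$ | $O(d+m)$ | (1) |
| Theorem 13, $2\le m\le\sqrt d$ | $0<p<2$ | $O(d\log m)$ | $O(m\log^2d)$ | (1) |
| Theorem 15 | $0<p<2$ | $O(d\log^2d+m)$ | $O(d\log d+m)$ | (1) |
| Theorems 16, 19 | $0<p\le2$ | $d^{1+o(1)}+O(m)$ | $(1+o(1))\,m\log_2d$ bits | (1) |

## 3 Notation and Background

Throughout, $d\ge4$ and $0<\varepsilon<1/2$. The constants $C,c>0$, and those in $O(\cdot)$, depend only on $p$ unless stated otherwise. They may change from line to line. Real arithmetic and operations on words of $O(\log(d/\varepsilon))$ bits have unit cost. A matrix is *explicit* if a deterministic algorithm applies it, given only its parameters, within the stated time. We use that $Z$ has a bounded density and that $\Pr[|Z|>t]\le Ct^{-p}$.

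### 3.1 LSH and stable projections

**Definition 1 (LSH [1]).** A random function $h$ is $(R_1,R_2,P_1,P_2)$-sensitive if points at distance at most $R_1$ collide with probability at least $P_1$, and points at distance at least $R_2$ collide with probability at most $P_2$.

**Definition 2 ($p$-stable LSH [2]).** Let $\mathbf Z$ consist of $d$ independent copies of $Z$, and let $b$ be uniform on $[0,w)$. Set $h(\mathbf x)=\lfloor(\langle\mathbf Z,\mathbf x\rangle+b)/w\rfloor$.

Under this hash, points at $\ell_p$ distance $R$ collide with probability
$$P(R)=\mathrm E\,(1-R|Z|/w)_+,$$
which decreases with $R$.

### 3.2 Expanders and embeddings

A bipartite graph of left degree $D$ is a *$(k,\eta)$-expander* if every set $S$ of at most $k$ left vertices has at least $(1-\eta)D|S|$ neighbors.

**Theorem 3 (Capalbo *et al.* [24]; see also [20]).** *There is an absolute constant $C_0$ with the following property. For $n=2^L$, $1\le k\le n$ and $0<\eta<1/2$, there is a $(k,\eta)$-expander with $n$ left vertices and at most $kD\eta^{-C_0}$ right vertices. Its left degree $D\le2^{O(\log^3(L/\eta))}$ is a power of two. Each neighbor is computable deterministically in time $\mathrm{poly}(L/\eta)$.*

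We may assume that this graph has no parallel edges, since redirecting a repeated edge shrinks no neighborhood.

**Theorem 4 (powers of the Margulis–Gabber–Galil graph [25, Section 8]).** *For every even $\mu$ and $0<\lambda<1/2$, there is an undirected regular multigraph on $\{0,1\}^\mu$ whose nontrivial normalized eigenvalues have modulus at most $\lambda$. Its degree is a power of four and is at most $\lambda^{-O(1)}$. Neighbors are computable in time $\mathrm{poly}(\mu,\log(1/\lambda))$.*

For a uniformly random directed edge $(z,z')$ of this graph and complex functions $f,g$, it follows that
$$|\mathrm Ef(z)g(z')-\mathrm Ef\,\mathrm Eg|\le\lambda\sqrt{\mathrm{Var}f\;\mathrm{Var}\,g}.\tag{2}$$

**Theorem 5 (Indyk [17]).** *There is an explicit matrix $\mathbf F$, with $d^{1+o(1)}$ rows and multiplication time, such that $\|\mathbf{Fx}\|_1=(1\pm o(1))\|\mathbf x\|_2$ uniformly over $\mathbf x\in\mathbb R^d$.*

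Theorem 5 is used only for $p=2$.

### 3.3 Probabilistic tools

We use four standard inequalities [26, 27, 28].

- **Esseen's inequality.** For every $U>0$, the distribution functions of a random variable $Y$ and of $Z$ differ by at most
$$C\int_{-U}^U\frac{|\mathrm Ee^{i\xi Y}-e^{-|\xi|^p}|}{|\xi|}\,d\xi+\frac CU.$$
- **The VC bound.** Take $M$ independent samples from any distribution on $\mathbb R^d$. The expected supremum, over halfspaces, of the difference between empirical and true probabilities is $O(\sqrt{d/M})$.
- **Symmetrization and contraction.** Let $p>1$ and $p'=p/(p-1)$. For independent copies $\mathbf r_t$ of a bounded symmetric vector $\mathbf r$,
$$\mathrm E\sup_{\|\mathbf x\|_p\le1}\Big|\frac1M\sum_{t=1}^M|\langle\mathbf r_t,\mathbf x\rangle|-\mathrm E|\langle\mathbf r,\mathbf x\rangle|\Big|\le\frac4M\,\mathrm E\Big\|\sum_{t=1}^M\mathbf r_t\Big\|_{p'}.\tag{3}$$
- **Rosenthal's inequality.** A sum of independent centered variables, each bounded by $T$ and with total variance $V$, has $L_q$ norm at most $C_q(\sqrt V+T)$ for $q\ge2$.

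## 4 Improving $p$-Stable LSH

In this section $0<p<2$. Theorem 11 and Corollary 12 show that a short series of random signed blocks is $(p,\varepsilon)$-stable. Theorems 13, 15 and 16 give three choices of blocks for which the series can be evaluated quickly. Theorem 17 then proves the LSH property of the following hash.

**Definition 6 (BH-LSH, for "block Hadamard").** Let $\mathbf r_1,\dots,\mathbf r_m$ be independent copies of the vector in Theorem 13, or independent uniform rows of a fixed $(p,\varepsilon)$-stable matrix. Let $b_1,\dots,b_m$ be independent and uniform on $[0,w)$. Set
$$g(\mathbf x)_t=\Big\lfloor\frac{\langle\mathbf r_t,\mathbf x\rangle+b_t}{w}\Big\rfloor,\qquad t\in[m].$$

### 4.1 A Stable Row from Signed Blocks

**Definition 7 (isolating block).** A symmetric random vector $\mathbf v\in\{0,\pm1\}^n$ is a *$(\kappa,\eta)$-isolating block of density $\alpha$* if:

1. $\mathrm E[\mathbf v\mathbf v^T]=\alpha\mathbf I$;
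2. for every $S\subseteq[n]$ with $|S|\le\kappa/\alpha$, the count $X_S=|S\cap\operatorname{supp}\mathbf v|$ satisfies $\mathrm E[X_S\mathbf 1\{X_S\ge2\}]\le\eta\alpha|S|$.

In particular, $\Pr[v_j\ne0]=\alpha$ for every $j$.

**Definition 8 (block series).** Let $a=\int_0^\infty(1-\cos s^{-1/p})\,ds$, which is finite because $p<2$. Put $T(s)=(as)^{-1/p}$. Fix positive integers $K,L$ with $n=2^L\ge d$. For each index $i=(\ell,k)$ with $0\le\ell\le L$ and $K\le k<2K$, put
$$\alpha_i=2^{-\ell},\qquad T_i=T(k2^{-\ell}).$$
Let the $\mathbf v_i$ be independent $(\kappa,\eta)$-isolating blocks of densities $\alpha_i$. The *block series* is
$$\mathbf r=\sum_iT_i\mathbf v_i.$$

The series has $J=K(L+1)$ terms. We pad inputs with zeros to length $n$, so only the first $d$ coordinates of $\mathbf r$ matter.

The first lemma shows that the coordinates contribute almost additively to the characteristic function of one block. Write $\Phi(\mathbf y)=\sum_j\min(1,y_j^2)$.

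**Lemma 9.** *Let $\mathbf v$ be as in Definition 7. For every $\mathbf y\in\mathbb R^n$,*
$$\mathrm E(1-\cos\langle\mathbf v,\mathbf y\rangle)\le2\alpha\Phi(\mathbf y).\tag{4}$$
*Let $0<\tau\le1$ and $S=\{j:|y_j|>\tau\}$, and let $\mathbf z$ be $\mathbf y$ with its coordinates in $S$ set to zero. If $|S|\le\kappa/\alpha$, then*
$$\Big|\mathrm E(1-\cos\langle\mathbf v,\mathbf y\rangle)-\alpha\sum_j(1-\cos y_j)\Big|\le2\eta\alpha|S|+3\alpha\sqrt{\Phi(\mathbf y)}\,\|\mathbf z\|_2.\tag{5}$$

*Proof.* For (4), define $S$ and $\mathbf z$ with $\tau=1$. Then $1-\cos\langle\mathbf v,\mathbf y\rangle\le2X_S+\langle\mathbf v,\mathbf z\rangle^2/2$. The right side has expectation $2\alpha|S|+\alpha\|\mathbf z\|_2^2/2\le2\alpha\Phi(\mathbf y)$.

For (5), put $A=\langle\mathbf v,\mathbf y-\mathbf z\rangle$ and $H=\langle\mathbf v,\mathbf z\rangle$. The quantity
$$(1-\cos A)-\sum_{j\in S\cap\operatorname{supp}\mathbf v}(1-\cos y_j)$$
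vanishes when $X_S\le1$. Otherwise its modulus is at most $2X_S$. Hence
$$\Big|\mathrm E(1-\cos A)-\alpha\sum_{j\in S}(1-\cos y_j)\Big|\le2\eta\alpha|S|.$$

Taylor's theorem gives $|\cos(A+H)-\cos A|\le|\sin A||H|+H^2/2$. We have $\mathrm EH^2=\alpha\|\mathbf z\|_2^2$. By (4), $\mathrm E\sin^2A\le2\mathrm E(1-\cos A)\le4\alpha\Phi(\mathbf y)$. The Cauchy–Schwarz inequality now gives
$$\mathrm E|\cos(A+H)-\cos A|\le2\alpha\sqrt{\Phi(\mathbf y)}\,\|\mathbf z\|_2+\alpha\|\mathbf z\|_2^2/2.$$

Finally, $\sum_{j\notin S}(1-\cos y_j)\le\|\mathbf z\|_2^2/2$ and $\|\mathbf z\|_2^2\le\Phi(\mathbf y)$. Adding the three errors proves (5). ∎

The second lemma sums the contribution of one coordinate over all scales.

**Lemma 10.** *For $y\in\mathbb R$ and $0<\tau\le1$,*
$$\sum_i\alpha_i\mathbf 1\{|yT_i|>\tau\}\le C\tau^{-p}|y|^p,\qquad\sum_i\alpha_i(yT_i)^2\,\mathbf 1\{|yT_i|\le\tau\}\le C\tau^{2-p}|y|^p,\tag{6}$$
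$$\Big|\sum_i\alpha_i(1-\cos yT_i)-|y|^p\Big|\le CK^{-p/2}|y|^p+CK^{1-2/p}y^2+2K2^{-L}.\tag{7}$$

*Proof.* The intervals $I_i=[k2^{-\ell},(k+1)2^{-\ell})$ have lengths $\alpha_i$ and partition $I=[K2^{-L},2K)$. Define $\bar T=T_i$ on $I_i$. Then $T\le\bar T\le(1+C/K)T$ on $I$, and each sum above is an integral over $I$.

The set $\{s:|y|T(s)>\tau\}$ has length $|y|^p\tau^{-p}/a$. The integral of $y^2T^2$ over its complement is $\frac{p}{a(2-p)}\tau^{2-p}|y|^p$. Together with $T\le\bar T\le CT$, these facts prove (6). They also give
$$\int_0^\infty\min(1,y^2T(s)^2)\,ds=C|y|^p.\tag{8}$$

Put $\rho(t)=\sqrt{1-\cos t}$. By the choice of $a$, we have $\int_0^\infty\rho(yT)^2=|y|^p$. The part of this integral to the left of $I$ is at most $2K2^{-L}$. The part to the right of $I$ is at most $CK^{1-2/p}y^2$.

The function $\rho$ is bounded and Lipschitz, and $\rho(0)=0$. So (8) yields
$$\int_I\big(\rho(y\bar T)-\rho(yT)\big)^2\le CK^{-p}|y|^p,\qquad\int_I\big(\rho(y\bar T)+\rho(yT)\big)^2\le C|y|^p.$$
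By Cauchy–Schwarz, $\int_I|\rho(y\bar T)^2-\rho(yT)^2|\le CK^{-p/2}|y|^p$. This proves (7). ∎

We now estimate the characteristic function of the series in all directions at once.

**Theorem 11.** *There is a constant $C_1=C_1(p)$ with the following property. Let $0<\delta<1/2$ and $0<\kappa\le1$. Set $\eta=\delta^{C_1}$ and $K=\lceil\kappa^{-1}\eta^{-C_1}\rceil$, and let $L$ be the least integer with $2^L\ge4dK/\delta$. Then, for $\mathbf x\in\mathbb R^d$, the block series satisfies*
$$\big|\mathrm E\cos\langle\mathbf r,\mathbf x\rangle-e^{-\|\mathbf x\|_p^p}\big|\le\delta\qquad\text{if }\|\mathbf x\|_p\le1/\delta,\tag{9}$$
$$1-\mathrm E\cos\langle\mathbf r,\mathbf x\rangle\le C\|\mathbf x\|_p^p\qquad\text{for all }\mathbf x.\tag{10}$$

*Proof.* Put $W=\|\mathbf x\|_p^p$, $\psi_i=\mathrm E(1-\cos\langle\mathbf v_i,T_i\mathbf x\rangle)$ and $\Psi=\sum_i\psi_i$. Independence and symmetry give
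$$\mathrm E\cos\langle\mathbf r,\mathbf x\rangle=\prod_i(1-\psi_i),$$
and every factor lies in $[-1,1]$. By (4), and by (6) with $\tau=1$,
$$\Psi\le2\sum_i\alpha_i\Phi(T_i\mathbf x)\le CW.\tag{11}$$
Since $1-\prod_i(1-\psi_i)\le\Psi$, this proves (10).

Note that $\alpha_iT_i^p\le1/(aK)$ and $\min(1,y^2)\le|y|^p$. So (4) also gives $\psi_i\le CW/K$, and therefore
$$\Big|\prod_i(1-\psi_i)-e^{-\Psi}\Big|\le\frac12\sum_i\psi_i^2\le\frac{CW^2}K.\tag{12}$$

Now suppose $\|\mathbf x\|_p\le1/\delta$, so that $W\le\delta^{-2}$. Take $\tau=\sqrt\eta$, and let $S_i,\mathbf z_i$ be as in Lemma 9 for $\mathbf y=T_i\mathbf x$. Since $\tau^p\ge\eta$, for large $C_1$ we have
$$\alpha_i|S_i|\le\frac{\alpha_iT_i^pW}{\tau^p}\le\frac W{aK\eta}\le\kappa.$$
Thus (5) applies to every $i$. By (6),
$$\sum_i\alpha_i|S_i|\le C\tau^{-p}W,\qquad\sum_i\alpha_i\|\mathbf z_i\|_2^2\le C\tau^{2-p}W.$$
Summing (5) over $i$, and using Cauchy–Schwarz and (11), we get
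$$\Big|\Psi-\sum_{j\le d}\sum_i\alpha_i(1-\cos T_ix_j)\Big|\le C(\eta\tau^{-p}+\tau^{1-p/2})W\le C\eta^{(2-p)/4}W.$$
Apply (7) to each $x_j$, and use $\|\mathbf x\|_2^2\le W^{2/p}$. This gives
$$|\Psi-W|\le C\eta^{(2-p)/4}W+CK^{-p/2}W+CK^{1-2/p}W^{2/p}+2dK2^{-L}.$$

The last term is at most $\delta/2$. For large $C_1$, the other three terms and the right side of (12) add up to at most $\delta/2$. Since $|e^{-\Psi}-e^{-W}|\le|\Psi-W|$, this proves (9). ∎

**Corollary 12.** *Suppose a symmetric random vector $\mathbf r$ satisfies (10), and satisfies (9) with error $2\delta$ in place of $\delta$. Then $\mathbf r$ is $(p,C\delta\log(1/\delta))$-stable. Moreover, for $0<q<p$ and $\|\mathbf x\|_p=1$,*
$$\big|\mathrm E|\langle\mathbf r,\mathbf x\rangle|^q-\mathrm E|Z|^q\big|\le C_{p,q}\,(\delta^{1-q/p}+\delta^q).\tag{13}$$

*Proof.* Let $\|\mathbf x\|_p=1$. On $|\xi|\le1/\delta$, the characteristic functions of $\langle\mathbf r,\mathbf x\rangle$ and $Z$ differ by at most $\min(2\delta,C|\xi|^p)$. Esseen's inequality with $U=1/\delta$ gives the first claim.

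For the second, use the identity
$$\mathrm E|Y|^q=c_q\int_0^\infty(1-\mathrm E\cos\xi Y)\,\xi^{-1-q}\,d\xi$$
and split the integral at $\delta^{1/p}$ and $1/\delta$. ∎

In particular, $\delta=c\varepsilon^2$ makes the series $(p,\varepsilon/2)$-stable. We use this value in the rest of the section. In each construction below, $\kappa$ depends only on $\eta$ and is at least $\eta^{O(1)}$. Hence
$$K\le\delta^{-C},\qquad n\le\delta^{-C}d,\qquad J\le\delta^{-C}\log d.\tag{14}$$

### 4.2 Improvement Using Affine Subspaces

Our first blocks are characters restricted to random affine subspaces. They can be evaluated either from $\mathbf x$ or from its Walsh–Hadamard transform.

**Theorem 13.** *There is a $(p,\varepsilon)$-stable random vector, described by $\varepsilon^{-C}\log^2d$ words, such that any $m\le\sqrt d$ copies of it can be applied to any $\mathbf x$ in time $\varepsilon^{-C}d\log(2m)$.*

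*Proof.* Identify $[n]$ with $\mathbb F_2^L$. At level $\ell$, choose independently and uniformly a matrix $\mathbf A\in\mathbb F_2^{\ell\times L}$ of rank $\ell$, vectors $e\in\mathbb F_2^\ell$ and $u\in\mathbb F_2^L$, and a sign $\sigma$. Put
$$v_j=\sigma(-1)^{u\cdot j}\,\mathbf 1\{\mathbf Aj=e\}.$$
Then $\mathrm E[\mathbf v\mathbf v^T]=\alpha\mathbf I$ with $\alpha=2^{-\ell}$. Two distinct indices both lie in the support with probability $\alpha(2^{L-\ell}-1)/(2^L-1)\le\alpha^2$. Hence
$$\mathrm E[X_S\mathbf 1\{X_S\ge2\}]\le\mathrm E[X_S(X_S-1)]\le\alpha^2|S|^2.$$
So the block is $(\eta,\eta)$-isolating, and Corollary 12 applies. We store $\mathbf A,e,u,\sigma$, a basis of $\ker\mathbf A$ and one solution of $\mathbf Aj=e$. This takes $O(L)$ words per block.

Let $\ell_0=\lceil\log_2m\rceil$. For $\ell>\ell_0$, sum over the $2^{L-\ell}$ points of the support in Gray code order. Over all rows and all such levels this costs $O(Kn)$.

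For $\ell\le\ell_0$, write $\hat x(\omega)=\sum_j(-1)^{\omega\cdot j}x_j$ and use
$$\langle\mathbf v,\mathbf x\rangle=\sigma2^{-\ell}\sum_{z\in\mathbb F_2^\ell}(-1)^{z\cdot e}\,\hat x(u+\mathbf A^Tz).$$
These sums have $F=O(Km^2)$ terms in total. As in [6], run the recursive Walsh–Hadamard transform and skip the branches that contain no required frequency. At depth $h$, at most $\min(2^h,F)$ branches of size $n2^{-h}$ remain. The transform therefore costs $O(n\log 2F)$.

Setting up the enumerations costs $O(mJL^2)$ more. The bounds now follow from (14) and $m^2\le d$. ∎

### 4.3 Improvement Using Random Permutations

For longer hashcodes we use a small collection of blocks and tabulate all of their values.

**Lemma 14.** *Consider a list of $D2^\ell$ subsets of $[n]$, each of size at most a power of two $\beta$, that covers every index exactly $D$ times. Suppose every $S$ with $|S|\le\kappa2^\ell$ meets at least $(1-\eta/2)D|S|$ members of the list.*

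*Choose uniformly and independently a member $G$, a row of the $\beta\times\beta$ Walsh–Hadamard sign matrix, and a sign. Write the first $|G|$ entries of the signed row on $G$, and zeros elsewhere. The result is a $(\kappa,\eta)$-isolating block of density $2^{-\ell}$.*

*Proof.* Each index lies in $G$ with probability $2^{-\ell}$, and distinct columns of a Hadamard matrix are orthogonal. This gives the first condition of Definition 7.

By assumption, $\sum_G(|S\cap G|-1)_+\le\eta D|S|/2$. The second condition follows from $X\mathbf 1\{X\ge2\}\le2(X-1)_+$, after dividing by $D2^\ell$. ∎

**Theorem 15.** *There is a random matrix $\mathbf B$ with $O(d/\varepsilon^2)$ rows that is $(p,\varepsilon)$-stable with probability at least $0.9$. It is described by $\varepsilon^{-C}d\log d$ words and can be applied to any vector in time $\varepsilon^{-C}d\log^2d$.*

*Proof.* Put $\kappa=\eta/(2e^2)$ and $D=\lceil10L/\eta\rceil$. Take $D$ independent uniform orderings of $[n]$. At level $\ell$, cut each ordering into $2^\ell$ consecutive sets of size $\beta=n2^{-\ell}$.

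*Expansion.* Fix $\ell$ and a set $S$ of size $s\le\kappa2^\ell$. Reveal the $sD$ positions of its elements one at a time. Call a step a collision if the element lands in a set already occupied by $S$. If $t<s$ elements have been placed in the current ordering, the conditional probability of a collision is at most
$$\frac{t(\beta-1)}{n-t}\le\frac{t\beta}n\le\kappa.$$
With $f=\lceil\eta sD/2\rceil$, the probability of at least $f$ collisions is at most
$$\binom{sD}f\kappa^f\le(2e\kappa/\eta)^f\le e^{-5Ls}.$$
There are at most $2^{Ls}$ sets of size $s$, and there are $L+1$ levels. A union bound shows that, with probability at least $0.99$, Lemma 14 applies at every level. Fix such orderings. The resulting block series $\mathbf r$ is $(p,\varepsilon/2)$-stable.

*Sampling.* Let the rows of $\mathbf B$ be $M$ independent copies of $\mathbf r$, restricted to the first $d$ coordinates. The events in (1) are halfspaces. By the VC bound and Markov's inequality, $M=O(d/\varepsilon^2)$ makes $\mathbf B$ a $(p,\varepsilon)$-stable matrix with probability at least $0.99$.

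*Evaluation.* Run the fast Walsh–Hadamard transform on each of the $D$ reorderings of $\mathbf x$, and keep every layer. After $h$ stages the array holds the transforms of all consecutive pieces of length $2^h$. In time $O(DnL)$ we thus tabulate, up to sign, every possible value of $\langle\mathbf v_i,\mathbf x\rangle$ at every level.

Each entry of $\mathbf{Bx}$ is a weighted sum of $J$ table entries. By (14), the total time is
$$O(DnL+MJ)\le\delta^{-C}(d\log^2d+M\log d).\tag{15}$$
The description consists of the $D$ orderings and $MJ$ signed table addresses. ∎

A $(p,\varepsilon)$-stable matrix has at least $d$ rows, since a nonzero vector in its kernel would violate (1). The number of rows in Theorem 15 is therefore optimal for fixed $\varepsilon$.

### 4.4 Improvement Using Explicit Expanders

We now remove the randomness from both the blocks and the choice of rows.

**Theorem 16.** *There is an explicit $(p,\varepsilon)$-stable matrix whose number of rows and multiplication time are at most*
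$$d\cdot2^{O(\log^3(\varepsilon^{-1}\log d))}.$$

*Proof.* *Blocks.* Put $\kappa=\frac12(\eta/2)^{C_0}$, and at level $\ell$ put $k=\lfloor\kappa2^\ell\rfloor$. If $k\le1$, any partition into $2^\ell$ equal sets satisfies the hypothesis of Lemma 14.

Otherwise take the $(k,\eta/2)$-expander of Theorem 3. The neighborhoods of its right vertices form at most $D2^{\ell-1}$ sets. Cut each of them into as few pieces of size at most $\beta=2n2^{-\ell}$ as possible. This leaves at most $D2^{\ell-1}+nD/\beta=D2^\ell$ sets, and does not reduce the number of sets that any $S$ meets. Add empty sets until there are exactly $D2^\ell$.

Lemma 14 now applies. A block has at most $4Dn$ equally likely outcomes, and their number is a power of two. So every $\mathbf v_i$ is a function of a uniform string of one common even length
$$\mu=L+O(\log^3(L/\eta)).$$

*Recycling the seed.* Add zero terms so that $J$ is a power of two, and put $\lambda=\delta/(2J^2)$. Following [23], define
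$$G_0(z)=z\quad(z\in\{0,1\}^\mu),\qquad G_{h+1}(z,e)=\big(G_h(z),G_h(z')\big).$$
Here $z'$ is the $e$-th neighbor of $z$ in the graph of Theorem 4 on the seed space of $G_h$. The map $G_{\log_2J}$ outputs $J$ strings, each of them uniform, from $\mu+O(\log J\log(1/\lambda))$ bits. Use these strings to choose the $J$ blocks, and let $\tilde{\mathbf r}$ be the resulting series.

*Error.* Fix $\mathbf x$, and keep the notation $\psi_i,\Psi$ of Theorem 11. For a node of the recursion with index set $V$, put
$$f_V=\exp\Big(\sqrt{-1}\sum_{i\in V}T_i\langle\mathbf v_i,\mathbf x\rangle\Big).$$
Each block has its correct marginal law, so $\|1-f_V\|_{L_2}\le\sum_{i\in V}\sqrt{2\psi_i}$. Hence $\mathrm{Var}f_V\le\min(1,2J\Psi)$.

If $V'$ and $V''$ are the children of $V$, then (2) gives
$$|\mathrm Ef_V-\mathrm Ef_{V'}\,\mathrm Ef_{V''}|\le\lambda\min(1,2J\Psi).$$
All these expectations have modulus at most one, so the errors add over the $J-1$ internal nodes:
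$$\Big|\mathrm Ee^{\sqrt{-1}\langle\tilde{\mathbf r},\mathbf x\rangle}-\prod_i(1-\psi_i)\Big|\le\delta\min(1,\Psi).$$

Let $\mathbf B$ have the two rows $\pm\tilde{\mathbf r}$ for every seed. By Theorem 11 and (11), its uniform row satisfies the hypotheses of Corollary 12. So $\mathbf B$ is $(p,\varepsilon)$-stable, and (14) gives the stated number of rows.

*Evaluation.* Building the sets and transforming $\mathbf x$ on each of them takes time $Dn\,\mathrm{poly}(L/\eta)$ per level. Each row then needs one evaluation of the generator and $J$ table lookups. Both costs are within the stated bound. ∎

### 4.5 The LSH Property

**Theorem 17.** *For all $\mathbf x,\mathbf y\in\mathbb R^d$ and all $m$, with $R=\|\mathbf x-\mathbf y\|_p$, BH-LSH satisfies*
$$(P(R)-2\varepsilon)_+^m\le\Pr[g(\mathbf x)=g(\mathbf y)]\le(P(R)+2\varepsilon)^m.$$
*Hence it is $\big(R_1,R_2,(P(R_1)-2\varepsilon)_+^m,(P(R_2)+2\varepsilon)^m\big)$-sensitive.*

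*Proof.* One coordinate collides with probability $\mathrm E(1-|\langle\mathbf r,\mathbf x-\mathbf y\rangle|/w)_+$. The function $t\mapsto(1-|t|/w)_+$ has total variation $2$. Integration by parts and (1) show that this probability is within $2\varepsilon$ of $P(R)$. The $m$ coordinates are independent. ∎

**Remark 18.** Fix $p$ and $\varepsilon$. Theorems 13 and 15 together give a hashcode of any length $m\ge2$ in time $O(d\log^2m+m)$. One product $\mathbf{Bx}$ serves all the tables of an index.

With Theorem 16, a hash function is a row number and an offset. Restricting the offset to $\lceil1/\varepsilon\rceil$ equally spaced values changes the collision probability of a coordinate by at most $\varepsilon$. Thus $\log_2d+O((\log\log d)^3)$ bits per hash function suffice.

## 5 Improving E2LSH and SRP

The block series requires $p<2$. We reach $p=2$ by first imitating a rotation-invariant Cauchy vector. This is a Gaussian vector with a random scale, and a few extra coordinates let us estimate the scale and divide it out.

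**Theorem 19.** *For fixed $\varepsilon$ and all sufficiently large $d$, there is an explicit $(2,\varepsilon)$-stable matrix with $d^{1+o(1)}$ rows and multiplication time.*

*Proof.* Fix $\nu$ so that Student's distribution function with $\nu$ degrees of freedom is uniformly within $\varepsilon/2$ of the standard normal one. Let $\mathbf F$ be the matrix of Theorem 5 on $\mathbb R^{d+\nu}$. Let $\mathbf B$ be the $(1,1/\log d)$-stable matrix of Theorem 16 on the target space of $\mathbf F$. For each row $\mathbf s$ of $\mathbf{BF}$, form the row
$$\mathbf r=\sqrt2\,(s_1,\dots,s_d)\Big/\Big(\frac1\nu\sum_{k=1}^\nu s_{d+k}^2\Big)^{1/2},$$
with $\mathbf r=0$ if the denominator vanishes. All denominators are found by applying $\mathbf{BF}$ to $\nu$ basis vectors. So the size and time bounds hold.

Let $\mathbf s$ be a uniform row. Along any sequence of Euclidean unit vectors $\mathbf z_d\in\mathbb R^{d+\nu}$, the variable $\langle\mathbf s,\mathbf z_d\rangle$ converges in law to a standard Cauchy variable. Now take any sequence of unit vectors $\mathbf x_d\in\mathbb R^d$. By the Cramér–Wold device,
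$$\big(\langle\mathbf s,\mathbf x_d\rangle,s_{d+1},\dots,s_{d+\nu}\big)\ \xrightarrow{\ \mathcal D\ }\ (g_0,g_1,\dots,g_\nu)/|g|,$$
where $g,g_0,\dots,g_\nu$ are independent standard Gaussians.

By the continuous mapping theorem, $\langle\mathbf r,\mathbf x_d\rangle/\sqrt2$ converges to Student's law. This law is continuous, so the distribution functions converge uniformly. The sequence $\mathbf x_d$ was arbitrary, and $Z\sim\mathcal N(0,2)$ for $p=2$. Hence (1) holds for all large $d$. ∎

The proof of Theorem 17 applies unchanged to this matrix and gives an explicit E2LSH family. Sign hashing depends on the joint law of two projections. Property (1) controls this law too, because it holds for all their linear combinations.

**Theorem 20.** *Let $0<p\le2$. There is a constant $C_2=C_2(p)$ such that every $(p,\varepsilon^{C_2})$-stable vector $\mathbf r$ satisfies, for all nonzero $\mathbf x,\mathbf y$,*
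$$\Big|\Pr[\operatorname{sgn}\langle\mathbf r,\mathbf x\rangle=\operatorname{sgn}\langle\mathbf r,\mathbf y\rangle]-\Pr[\operatorname{sgn}\langle\mathbf Z,\mathbf x\rangle=\operatorname{sgn}\langle\mathbf Z,\mathbf y\rangle]\Big|\le\varepsilon.$$

*Proof.* It suffices to obtain error $O(\varepsilon)$. Put $\gamma=\varepsilon^{C_2}$. For $\mathbf z\ne0$, clip $\langle\mathbf r,\mathbf z\rangle/\|\mathbf z\|_p$ and $Z$ at $\pm\gamma^{-1/2}$ and integrate by parts. By (1) and the tail bound on $Z$,
$$\big|\mathrm Ee^{i\langle\mathbf r,\mathbf z\rangle}-\mathrm Ee^{i\langle\mathbf Z,\mathbf z\rangle}\big|\le C(1+\|\mathbf z\|_p)\,\gamma^{\min(1,p)/2}.\tag{16}$$

Normalize $\|\mathbf x\|_p=\|\mathbf y\|_p=1$. Put $A=\varepsilon^{-1/p}$ and $\nu=\lceil A\varepsilon^{-2}\rceil$. Let $f$ be the Fejér mean of order $\nu$ of the square wave $\operatorname{sgn}\sin(\pi t/(2A))$. Then $|f|\le1$, and the tail bound for the Fejér kernel gives
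$$|f(t)-\operatorname{sgn}t|\le\frac{CA}{\nu\varepsilon}\le C\varepsilon\qquad\text{for }\varepsilon\le|t|\le A.$$
Each of the four projections in the theorem leaves this range with probability $O(\varepsilon)$. Replacing $\operatorname{sgn}$ by $f$ therefore changes each expected product of signs by $O(\varepsilon)$.

The function $f$ is a sum of at most $2\nu+1$ exponentials, with coefficients of modulus at most one and frequencies $O(\varepsilon^{-2})$. Expand the product and apply (16) to the vectors $\xi_1\mathbf x+\xi_2\mathbf y$. This shows that $\mathrm Ef(\langle\mathbf r,\mathbf x\rangle)f(\langle\mathbf r,\mathbf y\rangle)$ differs from its analogue for $\mathbf Z$ by at most $C\nu^2\varepsilon^{-2}\gamma^{\min(1,p)/2}$. This is at most $\varepsilon$ for large $C_2$. ∎

For $p<2$, Theorem 20 gives fast sign stable projections [29]. For $p=2$, Theorems 19 and 20 give an explicit list of $d^{1+o(1)}$ hyperplanes, all evaluated in time $d^{1+o(1)}$. Every two vectors at angle $\theta$ are separated by a fraction $\theta/\pi\pm\varepsilon$ of them.

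## 6 Improving the Embedding of $\ell_p$ into $\ell_1$

Bound (10) controls the tails of the projections, so our matrices also preserve norms.

**Theorem 21.**

*(a) Let $1<p<2$. There is a random matrix $\mathbf A$, with $\varepsilon^{-C}d$ rows and multiplication time $\varepsilon^{-C}d\log^2d$, such that with probability at least $0.9$,*
$$(1-\varepsilon)\|\mathbf x\|_p\le\|\mathbf{Ax}\|_1\le(1+\varepsilon)\|\mathbf x\|_p\qquad\text{for all }\mathbf x\in\mathbb R^d.$$

*(b) Let $0<q<p<2$. There is an explicit matrix $\mathbf A$ with $\|\mathbf{Ax}\|_q=(1\pm\varepsilon)\|\mathbf x\|_p$ for all $\mathbf x\in\mathbb R^d$. Its number of rows and multiplication time are at most $d\cdot2^{O_{p,q}(\log^3(\varepsilon^{-1}\log d))}$.*

*Proof.* (b) Run the construction of Theorem 16 with $\delta=\varepsilon^{C_{p,q}}$ for a large constant $C_{p,q}$. If $\mathbf B$ has $M$ rows, put $\mathbf A=(M\,\mathrm E|Z|^q)^{-1/q}\mathbf B$. The claim follows from (13).

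(a) Run the construction of Theorem 15 with $\delta=c\varepsilon^{p'}$, and fix orderings for which Lemma 14 applies. By (13),
$$\mathrm E|\langle\mathbf r,\mathbf x\rangle|=(1\pm\varepsilon/2)\,\mathrm E|Z|\,\|\mathbf x\|_p.$$
It remains to bound the sampling error (3).

Let $T_*=\max_iT_i$. Then $T_*^p=2^L/(aK)$, so $cd\le T_*^p\le Cd/\delta$. The second inequality of (6), with $y=1/T_*$ and $\tau=1$, gives $\sum_i\alpha_iT_i^2\le CT_*^{2-p}$.

Each coordinate of $\sum_{t\le M}\mathbf r_t$ is a sum of independent symmetric variables bounded by $T_*$, with total variance at most $CMT_*^{2-p}$. For $M\ge T_*^p$, Rosenthal's inequality bounds its $L_{p'}$ norm by $C(MT_*^{2-p})^{1/2}$. Since $d^{1/p'}\le CT_*^{p-1}$, the right side of (3) is at most
$$\frac CM\,d^{1/p'}\big(MT_*^{2-p}\big)^{1/2}\le C\sqrt{\frac{T_*^p}M}\le C\sqrt{\frac d{\delta M}}.$$

Take $M=\lceil Cd/(\delta\varepsilon^2)\rceil$ with $C$ large, and put $\mathbf A=\mathbf B/(M\,\mathrm E|Z|)$. Markov's inequality gives the distortion bound, and (15) gives the running time. ∎

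## 7 Conclusion

We showed that the layers of a few Walsh–Hadamard transforms supply nearly $p$-stable projections of every vector, for every $0<p<2$. This answers the $\ell_p$ question of [4] in that range, up to logarithmic factors in the time, with independent hash values and no condition on the data. The same construction gives fast and explicit almost isometric embeddings of $\ell_p$ into $\ell_1$.

The results are theoretical, and we report no experiments. In Theorems 13 and 15 the dependence on $1/\varepsilon$ is polynomial, but its degree grows without bound as $p$ approaches $0$ or $2$. The running times depend on $d$ rather than on the number of nonzero entries. It remains open whether Theorem 15 holds with time $O(d\log d)$, and whether the explicit matrix can have $O(d)$ rows.
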